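\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\wh}{\widehat}
\newcommand{\idea}[2]{\begin{center}\fbox{\parbox{0.9\linewidth}{\centering\textbf{Idea #1.} #2}}\end{center}}

\title{Learning Linear Operators from Rough Inputs:\\ Minimax Rates and the Price of Omitted Variables}
\author{Claude}
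\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Sanz-Alonso found the minimax rate for learning a bounded operator $H^s\to H^{-s'}$ on the $d$-dimensional torus from $N$ noisy responses to Gaussian inputs of covariance $(I-\Delta)^{-r_1}$, assuming $\alpha:=(r_1-s)/d>1/2$. We determine the rate, up to logarithms, for all $\alpha\ge0$, which is the whole range in which the model is defined. Two new obstructions appear when $\alpha<1/2$. First, the operator's own high-frequency response acts as noise. Second, if the input covariance is only known to lie between two multiples $c_-<c_+$ of $(I-\Delta)^{-r_1}$, omitted-variable bias adds to the minimax risk the term
\[
N^{-\alpha}\exp\Big(-\sqrt{2\alpha(1-2\alpha)\tau\log N}\Big),\qquad \tau=\log\frac{\sqrt{c_+}+\sqrt{c_-}}{\sqrt{c_+}-\sqrt{c_-}}.
\]
The upper and lower bounds agree on the constant under the root. They extend to any number of additional unlabeled inputs.
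\end{abstract}

\section{Introduction}

In linear operator learning, one estimates a map $\A$ between function spaces from data
\begin{equation}\label{eq:model}
f_i=\A u_i+w_i,\qquad 1\le i\le N.
\end{equation}
Chen and Sanz-Alonso \cite{CS} considered the ball $\mathcal O(s,s',R)=\{\A:\|\A\|_{H^s\to H^{-s'}}\le R\}$, with Gaussian inputs and noise of covariances $(I-\Delta)^{-r_1}$ and $(I-\Delta)^{-r_2}$. For $t>s$ and $t'>s'$, they proved that the minimax error in the $H^t\to H^{-t'}$ norm is $N^{-\gamma_0}$ up to logarithms, where
\[
\gamma_0=\min\Big\{\frac12,\ \frac{t-s}{2(r_1-s)+d},\ \frac{t'-s'}{(2(-r_2-s')+d)_+}\Big\}.
\]
Their estimator needs the input covariance only up to two-sided bounds \cite[Remark 2.4]{CS}. For such covariances, discarded input frequencies may be correlated with retained ones. They control the resulting omitted-variable bias by regressing on more frequencies than they keep.

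Their theorem has one regularity hypothesis, $\alpha:=(r_1-s)/d>1/2$, which places the inputs in $H^s$. It excludes, for instance, probing an operator $H^{-1}\to H^1$ with white noise in any dimension $d\ge2$. However, $\A u_i$ is a well-defined random distribution as soon as $\alpha\ge0$. This paper determines how far the rate $N^{-\gamma_0}$ extends into that range, and what replaces it.

Our first result, Theorem~\ref{thm:known}, treats a known input covariance. For every $\alpha\ge0$ the minimax exponent is
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{\gamma_0,\ \frac{t'-s'}{(d-2(r_1-s))_+}\Big\}.
\end{equation}
The new term is present however smooth the observation noise is.

Our main result, Theorem~\ref{thm:unknown}, treats a covariance that is only known to lie between $c_-(I-\Delta)^{-r_1}$ and $c_+(I-\Delta)^{-r_1}$, where $0<c_-<c_+$. If $\alpha\ge\gamma$, the rate is unchanged. If $0\le\alpha<\gamma$, the minimax risk is, up to powers of $\log N$,
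\begin{equation}\label{eq:headline}
N^{-\alpha}\exp\Big(-\sqrt{2\alpha(1-2\alpha)\tau\log N}\Big),\qquad \tau:=\log\frac{\sqrt{c_+}+\sqrt{c_-}}{\sqrt{c_+}-\sqrt{c_-}}.
\end{equation}
In this regime omitted-variable bias limits every estimator, and the exponent drops from $\gamma$ to $\alpha$ however close $c_+/c_-$ is to one. For $0<\alpha<\gamma$, the risk is not a power of $N$ up to logarithms, and ordinary least squares on a fixed set of input coefficients cannot attain it. The theorem also gives the risk for any number of additional inputs whose outputs are not observed.

Section~\ref{sec:main} states the results and Section~\ref{sec:ideas} explains the ideas. Section~\ref{sec:rate} proves the upper and lower bounds. Section~\ref{sec:resolution} identifies the input resolution that an optimal estimator needs. Appendix~\ref{app} proves three auxiliary lemmas.

\subsection{Related work}

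The closest work is \cite{CS}. We take from it the model, the triangular estimation region, and the thin-strip lower bounds for the three terms of $\gamma_0$. Its Section 5.2.1 gives a two-variable example of omitted-variable bias for least squares, which was the starting point of our lower bound. The adaptive Bayesian theory of \cite{CLS} also assumes $\alpha>1/2$. Other operator classes are studied in \cite{JLBY,CS2}, and linear functionals in functional linear regression in \cite{JS}. We know of no earlier determination of the minimax rate over $\mathcal O(s,s',R)$ for $\alpha\le1/2$.

An unknown design covariance is known to matter in finite-dimensional regression with more variables than samples. Verzelen and Gassiat \cite{VG} showed this for the explained variance. Kong and Valiant \cite{KV} estimated that quantity through unbiased estimates of polynomials in the covariance, and proved lower bounds at fixed accuracy. Single coefficients in non-sparse models are studied in \cite{BFZ}, and Lu \cite{Lu} studies linear functionals under an unknown well-conditioned covariance when the dimension is proportional to the sample size. In nonparametric statistics, higher-order bias correction goes back at least to \cite{RLTV}, and a factor $e^{-C\sqrt{\log n}}$ appears in the bounds of Aronow and Lopatto \cite{AL} for variance estimation under rough design. Our estimator follows the polynomial debiasing principle of \cite{KV,RLTV}. To obtain the constant in \eqref{eq:headline}, both our estimator and our lower bound use an unbounded number of different dimensions at once.

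Our iteration combines Polyak's heavy-ball method \cite{Pol} with the coarse-to-fine schedule of cascadic multigrid \cite{BD}. The lower bound uses a Wasserstein form of Dobrushin's comparison argument \cite{Dob}.

\subsection{Notation}

Let $(\varphi_k)_{k\ge1}$ be a real orthonormal eigenbasis of $I-\Delta$ on $\mathbb T^d$. Write the eigenvalues, in nondecreasing order, as $\omega_k^{2/d}$. Then $\omega_1=1$ and $\omega_k\asymp k$. Put $D=\operatorname{diag}(\omega_k)$, so that the $H^r$ norm of a function with coefficient vector $v$ is $|D^{r/d}v|$. Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. The standard basis vectors are $e_k$. The dyadic blocks are $\Lambda_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$. We set $x_+=\max\{x,0\}$, and $x/0=\infty$ for $x>0$.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,s,s',t,t',r_1,r_2,R,c_-,c_+$. We always assume that $N$ exceeds such a constant. A subscript $\log$ allows in addition a fixed power of $\log N$.

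\section{Main results}\label{sec:main}

Fix $r_1\ge s$, $t>s$, $t'>s'$, $r_2\in\R$, $R>0$ and $0<c_-<c_+$. Define the covariance class
\[
\mathfrak C=\big\{\C:\ c_-(I-\Delta)^{-r_1}\preceq\C\preceq c_+(I-\Delta)^{-r_1}\big\}.
\]
We observe $M\ge N$ independent inputs $u_i\sim\mathcal{GP}(0,\C)$ with $\C\in\mathfrak C$, together with the outputs \eqref{eq:model} of the first $N$. The noises $w_i\sim\mathcal{GP}(0,(I-\Delta)^{-r_2})$ are independent of each other and of the inputs. The supervised problem is the case $M=N$.

We define $\A u$ as the mean-square limit of $\A\sum_{k\le p}\langle u,\varphi_k\rangle\varphi_k$ as $p\to\infty$. Subsection~\ref{ssec:sequence} shows that this limit exists for all $\A\in\mathcal O(s,s',R)$ exactly when $r_1\ge s$. For $\mathfrak S\subseteq\mathfrak C$, let
\[
\Risk_{N,M}(\mathfrak S)=\inf_{\wh\A}\ \sup_{\C\in\mathfrak S}\ \sup_{\A\in\mathcal O(s,s',R)}\E\,\|\wh\A-\A\|_{H^t\to H^{-t'}},
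\]
where the infimum is over all measurable estimators. In the normalized parameters of Table~\ref{tab}, the exponent \eqref{eq:gamma} reads
\[
\gamma=\min\Big\{\frac12,\frac{a}{2\alpha+1},\frac b\nu\Big\},\qquad \nu:=\max\{2\beta+1,\,1-2\alpha,\,0\}.
\]

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|}
\hline
\textbf{Parameter}&\textbf{Meaning}\\\hline
$\alpha=(r_1-s)/d$& smoothness of the inputs relative to the domain of $\A$\\
$\beta=(-r_2-s')/d$& roughness of the noise relative to the range of $\A$\\
$a=(t-s)/d,\quad b=(t'-s')/d$& input and output margins of the loss\\
$\tau$, as in \eqref{eq:headline}& Chebyshev convergence exponent of $[c_-,c_+]$\\
$L=(\log N-2\alpha\log M)_+$& logarithmic gap between $M^{-2\alpha}$ and $N^{-1}$\\\hline
\end{tabular}
\caption{Normalized parameters.}\label{tab}
\end{table}

\begin{theorem}[Known covariance]\label{thm:known}
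Let $r_1\ge s$, $t>s$ and $t'>s'$. Uniformly over $\C\in\mathfrak C$ and $M\ge N$,
\[
\Risk_{N,M}(\{\C\})\asymp_{\log}N^{-\gamma}.
\]
\end{theorem}

\begin{theorem}[Unknown covariance]\label{thm:unknown}
Let $r_1\ge s$, $t>s$, $t'>s'$ and $0<c_-<c_+$. Uniformly over $M\ge N$,
\[
\Risk_{N,M}(\mathfrak C)\asymp_{\log}N^{-\gamma}+\psi_{N,M},\qquad
\psi_{N,M}:=M^{-\alpha}\exp\big(-\sqrt{2\alpha\tau L}\,\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:known} and \ref{thm:unknown}]
Both upper bounds are in Proposition~\ref{prop:upper}. Proposition~\ref{prop:strips} gives the lower bound $N^{-\gamma}$ for each $\C$, and hence for $\mathfrak C$. If $L=0$, then $\psi_{N,M}\le N^{-1/2}\le N^{-\gamma}$. If $L>0$, Proposition~\ref{prop:chain} gives the remaining lower bound.
\end{proof}

\begin{remark}[How far the rate $N^{-\gamma_0}$ extends]
With a known covariance, the rate of \cite{CS} holds, up to logarithms, if and only if $b\ge\gamma_0(1-2\alpha)$. With an unknown covariance and $M=N$, it holds if and only if in addition $\alpha\ge\gamma_0$. In either setting it holds for all $t,t',r_2$ if and only if $\alpha\ge1/2$. At the other endpoint, $\alpha=0$, the risk decays polynomially for a known covariance, but stays bounded away from zero for an unknown one, whatever $N$ and $M$ are.
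\end{remark}

\begin{remark}[An example]
Take $d=3$, $s=s'=-1$, $r_1=r_2=0$ and $t=t'=1$. The operators map $H^{-1}$ to $H^1$, as second-order elliptic solution operators do, and the inputs are comparable to white noise. The rate over the ball is $N^{-2/5}$ for a known covariance. For an unknown covariance and $M=N$, it is $N^{-1/3}\exp(-\frac13\sqrt{2\tau\log N})$. A total of $M\ge N^{6/5}$ inputs restores the first rate, and no smaller power of $N$ does.
\end{remark}

\begin{remark}[Scope]
We do not determine the powers of $\log N$. Our estimator uses $c_\pm$ and the Sobolev indices. The covariances in the lower bound couple distant frequencies, so Theorem~\ref{thm:unknown} gives no lower bound of order $\psi_{N,M}$ for narrower classes, such as stationary covariances.
\end{remark}

\section{Main ideas}\label{sec:ideas}

The first subsection is an exact reformulation used in all proofs. The other three are informal guides to Section~\ref{sec:rate}.

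\subsection{Sequence model}\label{ssec:sequence}

Let $\mathbf u,\mathbf f,\mathbf A$ represent $u,f,\A$ in the basis $(\varphi_k)$, and put
\[
x=D^{r_1/d}\mathbf u,\qquad y=D^{-s'/d}\mathbf f,\qquad B=D^{-s'/d}\mathbf AD^{-s/d},\qquad\Theta=D^{-\alpha}B^\top .
\]
One input--output pair then takes the form
\begin{equation}\label{eq:seq}
y=\Theta^\top x+D^\beta z,\qquad x\sim\mathcal N(0,\Sigma),\quad c_-I\preceq\Sigma\preceq c_+I,\quad z\sim\mathcal N(0,I).
\end{equation}
The operator class is $\|D^\alpha\Theta\|=\|B\|\le R$, and the loss is
\[
\|D^{-b}(\wh B-B)D^{-a}\|=\|D^{\alpha-a}(\wh\Theta-\Theta)D^{-b}\|.
\]
For $v\in\ell^2$, the series $\langle v,x\rangle$ converges in mean square and has variance at most $c_+|v|^2$. If $\alpha\ge0$, every column of $\Theta$ has norm at most $R$. Dominated convergence then shows that the limit defining $\A u$ exists in $H^{-s'-r}$ for each $r>d/2$. If $\alpha<0$, choose $|v|\le R$ with $D^{-\alpha}v\notin\ell^2$ and let $B=e_1v^\top$. The variance of the first output coefficient then diverges as $p\to\infty$.

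\subsection{The operator as a source of noise}

Suppose that $B$ contains a random $p\times p$ block of norm about one, at input and output indices of order $p\gg N$. The data cannot reveal this block. Its response resembles independent noise of size $p^{-\alpha}$ in each of $p$ output coordinates. This has the effect of replacing $\beta$ by $\max\{\beta,-\alpha\}$, which can alter $(2\beta+1)_+$ only if $\alpha<1/2$.

\idea{I}{A high-rank block that cannot be learned hides the blocks that we want to learn.}

\subsection{Iterating beyond the sample size}

The matrix $\Theta$ solves $\Sigma\Theta=\E xy^\top$. An accelerated iteration reduces the error by a factor of about $e^{-\tau}$ per step, while truncation to $p$ input coordinates costs $p^{-\alpha}$. Step $i$ should therefore use $p_i\approx e^{i\tau/\alpha}$ coordinates.

If each step uses a fresh sample covariance, the mean of the iterates follows the exact iteration, even after $p_i$ exceeds $M$. Each such step multiplies the variance by about $p_i/M$. After $m$ of them,
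\[
\text{bias}\approx M^{-\alpha}e^{-\tau m},\qquad
\text{variance of one entry}\approx N^{-1}e^{\tau m^2/(2\alpha)}.
\]
Squared bias and variance balance at $m\approx\sqrt{2\alpha L/\tau}$, which gives $\psi_{N,M}$.

\idea{II}{The low-frequency entries keep improving after the resolution passes the sample size.}

\subsection{A chain of hidden directions}

For the lower bound, we connect the first output coordinate to the first input coordinate through $K$ random input directions, each correlated only with its neighbors. The regression coefficients decay like $e^{-i\tau}$ along this chain. The operator class therefore allows the $i$th direction to be hidden among $q_i\approx Me^{i\tau/\alpha}$ coordinates. That link passes on at most a fraction of order $M/q_i$ of the information about the sign of $\Theta_{11}$. These fractions are the reciprocals of the variance factors above.

\idea{III}{A chain that crosses many scales matches the iteration step for step.}

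\section{Minimax rate}\label{sec:rate}

\subsection{Minimax upper bound}\label{ssec:upper}

Let $N_0=\lceil N/2\rceil$ and $\wh G=N_0^{-1}\sum_{i\le N_0}x_iy_i^\top$, so that $\E\wh G=\Sigma\Theta$. Block $(j,j')$ of $\Theta$ is its restriction to $\Lambda_j\times\Lambda_{j'}$. As in \cite{CS}, we estimate only the blocks in
\[
\mathcal E=\{(j,j'):\ aj+bj'\le\gamma\log_2N\}
\]
and set the others to zero. If $\Sigma$ is known, we use the corresponding blocks of $\Sigma^{-1}\wh G$, whose $(k,l)$ entry is $N_0^{-1}\sum_{i\le N_0}\langle\Sigma^{-1}e_k,x_i\rangle y_{il}$. If $\Sigma$ is unknown and $\alpha=0$, then $\psi_{N,M}=1$ and the zero estimator suffices.

Now let $\Sigma$ be unknown and $\alpha>0$. We may assume $M\le\max\{N,\lceil N^{1/(2\alpha)}\rceil\}$, because at that value $\psi_{N,M}\le N^{-\gamma}$ and further inputs can be discarded. Thus $\log M\asymp\log N$. Define
\begin{gather*}
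\rho=e^{-\tau},\qquad h=\tfrac14(\sqrt{c_+}+\sqrt{c_-})^2,\qquad m_*=\big\lfloor\sqrt{2\alpha L/\tau}\big\rfloor,\\
\bar K=\big\lceil\tfrac\alpha\tau\log M\big\rceil+m_*,\qquad n=\lfloor M/(3\bar K)\rfloor,\qquad K_0=\big\lfloor\tfrac\alpha\tau\log n\big\rfloor .
\end{gather*}
Then $\bar K\asymp\log N$, $n\asymp M/\log N$, and $\psi_{N,M}\asymp M^{-\alpha}e^{-\tau m_*}$. For $i\ge1$, let $P_i$ project onto the first $p_i=\lceil e^{i\tau/\alpha}\rceil$ coordinates. The integer constant $m_0$ below is fixed in the proof of Proposition~\ref{prop:upper}.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm: Coarse-to-fine heavy-ball estimator}
\smallskip\hrule\smallskip

\noindent\textbf{Step 1.} From the inputs not used in $\wh G$, form $\bar K$ disjoint batches of size $n$. Let $\wh\Sigma_i$ be the average of $xx^\top$ over batch $i$.

\noindent\textbf{Step 2.} Set $\wh\Theta_{-1}=\wh\Theta_0=0$. For $1\le i\le K_0+m_*$, compute
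\begin{equation}\label{eq:iteration}
\wh\Theta_i=P_i\Big[\wh\Theta_{i-1}+\rho^2(\wh\Theta_{i-1}-\wh\Theta_{i-2})+h^{-1}\big(\wh G-\wh\Sigma_i\wh\Theta_{i-1}\big)\Big].
\end{equation}

\noindent\textbf{Step 3.} If $M^{-\alpha}>N^{-\gamma}$ and $m_*>m_0$, define the corner
\[
\mathcal K=\big\{(j,j')\in\mathcal E:\ 2^{(a-\alpha)j+bj'}\le e^{\tau m_*}\big\}.
\]
Otherwise let $\mathcal K=\emptyset$. Take the blocks in $\mathcal K$ from $\wh\Theta_{K_0+m_*-m_0}$, and the blocks in $\mathcal E\setminus\mathcal K$ from $\wh\Theta_{K_0}$.
\smallskip\hrule\medskip

The iteration acts separately on each column, so it involves only finitely many coefficients of the data.

\begin{proposition}[Upper bounds]\label{prop:upper}
Uniformly over $\A\in\mathcal O(s,s',R)$ and $\C\in\mathfrak C$, the expected loss is $\lesssim_{\log}N^{-\gamma}$ for the estimator that uses $\Sigma$, and $\lesssim_{\log}N^{-\gamma}+\psi_{N,M}$ for the estimator that does not.
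\end{proposition}

The proof rests on the following lemma, proved in Appendix~\ref{app:iteration}. Write $\sigma_l^2=|\Theta e_l|^2+\omega_l^{2\beta}$, so that $\Var(y_l)\lesssim\sigma_l^2$.

\begin{lemma}[Bias and variance of the iterates]\label{lem:iterates}
There is a constant $C_1$ such that, for $0\le m\le m_*$ and every $l$,
\begin{align*}
\|\E\wh\Theta_{K_0+m}-\Theta\|&\lesssim_{\log}M^{-\alpha}e^{-\tau m},\\
\|\Cov(\wh\Theta_{K_0+m}e_l)\|&\lesssim_{\log}\frac{\sigma_l^2}{N}\exp\Big(\frac{\tau m^2}{2\alpha}+C_1m\Big).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We apply the triangle inequality over blocks. A discarded block contributes $\lesssim2^{-aj-bj'}$ to the loss, and these contributions sum to $\lesssim N^{-\gamma}\log N$. There are $O(\log^2N)$ retained blocks, so it suffices to bound each one.

\emph{Output variance.} Fix $j'$ and let $\pi_k=\sum_{l\in\Lambda_{j'}}B_{lk}^2$. The rows and columns of $B$ have norm at most $R$, so $\pi_k\le R^2$ and $\sum_k\pi_k\le R^22^{j'}$. Since $\omega_k^{-2\alpha}$ is nonincreasing,
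\[
\sum_{l\in\Lambda_{j'}}|\Theta e_l|^2=\sum_k\omega_k^{-2\alpha}\pi_k\le R^2\sum_{k\le2^{j'}}\omega_k^{-2\alpha}.
\]
It follows that $\sum_{l\in\Lambda_{j'}}\sigma_l^2\lesssim(1+j')2^{\nu j'}$.

\emph{Fluctuation.} Consider a block $(j,j')\in\mathcal E$ of $D^{\alpha-a}(\wh\Theta_{K_0+m}-\E\wh\Theta_{K_0+m})D^{-b}$. Bound its operator norm by its Frobenius norm. By Lemma~\ref{lem:iterates}, the expected square is
\begin{equation}\label{eq:fluct}
\lesssim_{\log}N^{-1}\,2^{(2\alpha+1-2a)j+(\nu-2b)j'}\exp\Big(\frac{\tau m^2}{2\alpha}+C_1m\Big).
\end{equation}
We have $2\alpha+1\le a/\gamma$, $\nu\le b/\gamma$ and $\gamma\le1/2$. The exponent of $2$ in \eqref{eq:fluct} is therefore at most $(1/\gamma-2)(aj+bj')\le(1-2\gamma)\log_2N$. For $m=0$, \eqref{eq:fluct} is thus at most $N^{-2\gamma}$. The entries in column $l$ of $\Sigma^{-1}\wh G$ are unbiased with variance $\lesssim\sigma_l^2/N$, so the same computation proves the claim for known $\Sigma$.

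Suppose that $\mathcal K\ne\emptyset$. Then $M^{-\alpha}>N^{-\gamma}$, which gives $\alpha<\gamma\le a$ and $e^L=NM^{-2\alpha}$. In particular $j+j'\lesssim m_*$ on $\mathcal K$. For $m=m_*-m_0$ we have $m^2\le m_*^2-m_0m_*$. Hence, on $\mathcal K$, \eqref{eq:fluct} is at most
\[
N^{-1}\exp\Big(L-\frac{\tau m_0m_*}{2\alpha}+C_2m_*\Big),
\]
where $C_2$ does not depend on $m_0$. With $m_0=\lceil2\alpha(C_2+2\tau)/\tau\rceil$, this is at most $M^{-2\alpha}e^{-2\tau m_*}\asymp\psi_{N,M}^2$.

\emph{Bias.} By Lemma~\ref{lem:iterates}, the weighted bias of a block taken from $\wh\Theta_{K_0+m}$ is
\begin{equation}\label{eq:blockbias}
\lesssim_{\log}2^{-(a-\alpha)j-bj'}M^{-\alpha}e^{-\tau m}.
\end{equation}
First let $M^{-\alpha}\le N^{-\gamma}$. If $a\ge\alpha$, \eqref{eq:blockbias} is at most $N^{-\gamma}$. If $a<\alpha$, then $2^j\le N^{\gamma/a}\le M$ bounds it by $M^{-a}\le N^{-\gamma}$.

Next let $M^{-\alpha}>N^{-\gamma}$, so that $a>\alpha$ and the first factor in \eqref{eq:blockbias} is at most one. If $m_*\le m_0$, then $M^{-\alpha}\asymp\psi_{N,M}$. Otherwise the first factor is at most $e^{-\tau m_*}$ on $\mathcal E\setminus\mathcal K$, and $e^{-\tau m}\asymp e^{-\tau m_*}$ on $\mathcal K$. In each case \eqref{eq:blockbias} is $\lesssim\psi_{N,M}$.
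\end{proof}

\subsection{Minimax lower bound for a known covariance}

We use the following standard fact \cite[Theorem II.13]{DS}. If $Z$ is an $m\times q$ standard Gaussian matrix with $m\le q$, then with probability at least $1-2e^{-m/2}$,
\begin{equation}\label{eq:DS}
\text{all $m$ singular values of $Z$ lie in }[\sqrt q-2\sqrt m,\ \sqrt q+2\sqrt m].
\end{equation}

\begin{proposition}[Four obstructions]\label{prop:strips}
For $\alpha\ge0$, $\C\in\mathfrak C$ and $M\ge N$, we have $\Risk_{N,M}(\{\C\})\gtrsim N^{-\gamma}$.
\end{proposition}

\begin{proof}
Let $T=\Lambda_{j'}\times\Lambda_j$ with $j=0$ or $j'=0$, so that $T$ lies in one row or one column of $B$. Put
\[
B=\delta\sum_{(l,k)\in T}\epsilon_{lk}e_le_k^\top+W,\qquad\delta\sqrt{|T|}\le R/2.
\]
The $\epsilon_{lk}$ are independent uniform signs. The random matrix $W$ is independent of them, vanishes on $T$, and satisfies $\mathbb P(\|W\|>R/2)\le1/8$.

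Suppose that, after averaging over $W$, flipping one sign changes the law of the data by at most $1/2$ in total variation. Then the sign of $\wh B_{lk}$ differs from $\epsilon_{lk}$ with probability at least $1/4$. So the fraction $\phi\in[0,1]$ of wrong signs satisfies $\E[\phi\mathbf 1_{\{\|W\|\le R/2\}}]\ge1/8$. On the event $\|W\|\le R/2$, the matrix $B$ is admissible. The loss is $\gtrsim2^{-aj-bj'}\delta\sqrt{\phi|T|}$ and $\sqrt\phi\ge\phi$. Therefore
\begin{equation}\label{eq:assouad}
\Risk_{N,M}(\{\C\})\gtrsim2^{-aj-bj'}\delta\sqrt{|T|}.
\end{equation}
Below, $c>0$ is a small constant.

\emph{Cases 1--3.} These are the strips of \cite{CS}, with $W=0$. Flipping $\epsilon_{lk}$ gives a Kullback--Leibler divergence of at most $2c_+N\delta^2\omega_k^{-2\alpha}\omega_l^{-2\beta}$. This is $\lesssim c^2$ for each of the choices
\begin{itemize}
\item $j=j'=0$ and $\delta=cN^{-1/2}$;
\item $j'=0$, $2^j\asymp N^{1/(2\alpha+1)}$ and $\delta=c2^{-j/2}$;
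\item $j=0$, $2^{j'}\asymp N^{1/(2\beta+1)}$ and $\delta=c2^{-j'/2}$, provided $2\beta+1>0$.
\end{itemize}
Pinsker's inequality and \eqref{eq:assouad} give the lower bound $N^{-\gamma_0}$.

\emph{Case 4.} Let $\alpha<1/2$. Take $j=0$, let $p=2^{j'}$ be the least power of two with $p\ge16N^{1/(1-2\alpha)}$, and put $\delta=cp^{-1/2}$. Let $W$ have independent $\mathcal N(0,R^2/(36p))$ entries on $\Lambda_{j'}\times\Lambda_{j'}$ and zeros elsewhere. By \eqref{eq:DS}, $\mathbb P(\|W\|>R/2)\le2e^{-p/2}\le1/8$.

Let $\chi\in\R^N$ hold the first coordinates of the labeled inputs, and let $X\in\R^{N\times p}$ hold their coordinates in $\Lambda_{j'}$. Condition on all inputs and signs. Different output coordinates are then independent. For $l\in\Lambda_{j'}$, the vector $(y_{il})_{i\le N}$ is Gaussian with mean $\delta\epsilon_{l1}\chi$. Its covariance does not depend on the signs, and dominates
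\[
\frac{R^2}{36p}\,XD_{\Lambda_{j'}}^{-2\alpha}X^\top\succeq c'p^{-1-2\alpha}ZZ^\top,\qquad Z:=X\Sigma_{\Lambda_{j'}}^{-1/2},
\]
where subscripts denote principal submatrices. The matrix $Z$ is standard Gaussian and $p\ge16N$. By \eqref{eq:DS}, $ZZ^\top\succeq(p/4)I$ with probability at least $1-2e^{-N/2}$. The total variation caused by one flip is therefore at most
\[
2e^{-N/2}+C\delta p^\alpha\,\E|\chi|\le2e^{-N/2}+C'c\sqrt{Np^{2\alpha-1}}\le\tfrac12 .
\]
Now \eqref{eq:assouad} gives the lower bound $p^{-b}\asymp N^{-b/(1-2\alpha)}$.
\end{proof}

\subsection{Minimax lower bound for an unknown covariance}

\begin{proposition}[The omitted-variable obstruction]\label{prop:chain}
If $\alpha\ge0$, $M\ge N$ and $L>0$, then
\[
\Risk_{N,M}(\mathfrak C)\gtrsim(1+\alpha L)^{-1/4}\,\psi_{N,M}.
\]
The bound holds already for estimating the single entry $\langle\A\varphi_1,\varphi_1\rangle$ of a rank-one operator.
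\end{proposition}

We first construct the hypotheses. Put $\mu=\frac12\sqrt{c_+/c_--1}$. Let $K\ge1$, let $v_1,\dots,v_K\in\ell^2$ be orthonormal and orthogonal to $e_1$, and set $v_{K+1}=\epsilon e_1$ with $\epsilon\in\{\pm1\}$. Let $\zeta\sim\mathcal N(0,I)$ and $\xi_0,\dots,\xi_K,z'\sim\mathcal N(0,1)$ be independent, and set $\xi_{K+1}=0$.

\begin{lemma}[Chain model]\label{lem:model}
There are numbers $1\ge g_0>\dots>g_{K+1}=0$, depending only on $K$ and $\mu$ and satisfying $g_i\asymp e^{-i\tau}$ for $i\le K$, such that the following holds. For $0<\delta\le1/2$, define
\begin{equation}\label{eq:chain}
x=\sqrt{c_-}\Big(\zeta+\mu\sum_{i=1}^{K+1}(\xi_{i-1}-\xi_i)v_i\Big),\qquad
y_1=\delta\xi_0+\sqrt{1-\delta^2g_0}\;z',
\end{equation}
and let $y_l=\omega_l^\beta z_l$ be independent noise for $l\ge2$. Then $(x,y)$ follows the model \eqref{eq:seq} with
\[
\Theta=\theta e_1^\top,\qquad\theta=\frac{\delta\mu}{\sqrt{c_-}}\sum_{i=1}^{K+1}(g_{i-1}-g_i)v_i .
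\]
In particular, $\Theta_{11}=\epsilon\delta\mu g_K/\sqrt{c_-}$.
\end{lemma}

\begin{proof}
Let $\Gamma$ map $(\xi_0,\dots,\xi_K)$ to $(\xi_{i-1}-\xi_i)_{i=1}^{K+1}$, and let $V$ have columns $v_1,\dots,v_{K+1}$. Then $\Sigma=c_-(I+\mu^2V\Gamma\Gamma^\top V^\top)$. Since $\|\Gamma\|\le2$ and $c_-(1+4\mu^2)=c_+$, the spectrum of $\Sigma$ lies in $[c_-,c_+]$.

Given $x$, the vector $\xi$ is Gaussian with covariance $Q=(I+\mu^2\Gamma^\top\Gamma)^{-1}$ and mean $\mu Q\Gamma^\top V^\top x/\sqrt{c_-}$. Let $(g_0,\dots,g_K)$ be the column of $Q$ with index $0$, and put $g_{K+1}=0$. Then $\E[\delta\xi_0\mid x]=\langle\theta,x\rangle$ and $\Var(\xi_0\mid x)=g_0$. Hence $y_1-\langle\theta,x\rangle$ is standard normal and independent of $x$.

The $g_i$ are the unique solution of
\[
g_0+\mu^2(g_0-g_1)=1,\qquad g_{i-1}+g_{i+1}=(2+\mu^{-2})g_i\quad(1\le i\le K).
\]
We have $2+\mu^{-2}=2(c_++c_-)/(c_+-c_-)=2\cosh\tau$, so
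\[
g_i=g_0\,\frac{\sinh((K+1-i)\tau)}{\sinh((K+1)\tau)}.
\]
The first equation then gives $(1+\mu^2)^{-1}\le g_0\le1$. Finally, $\sinh(k\tau)\asymp e^{k\tau}$ for integers $k\ge1$.
\end{proof}

We will draw each $v_i$ from a high-dimensional sphere. The next two lemmas show that the latent variables then interact only weakly given the inputs. They are proved in Appendices~\ref{app:sphere} and~\ref{app:coupling}.

\begin{lemma}[Spherical averages]\label{lem:sphere}
Let $v$ be uniform on the unit sphere of $\R^q$, $q\ge2$, and let $F_q(\eta)=\log\E e^{\langle\eta,v\rangle}$. Then $\|\nabla^2F_q(\eta)-I/q\|\le3|\eta|^2/q^3$ for all $\eta\in\R^q$.
\end{lemma}

\begin{lemma}[Loss of memory along a chain]\label{lem:coupling}
Let $\mathbb B\subset\R^M$ be the closed centered ball of radius $r$. For $1\le i\le K$, let $V_i$ be smooth with $\|\nabla^2V_i\|\le\lambda_i\le1/4$ on $2\mathbb B$. Let $U_+,U_-$ be continuous on $\mathbb B$, and let $\pi_\pm$ be the probability measures on $\mathbb B^{K+1}$ with densities proportional to
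\[
\exp\Big(-\frac12\sum_{i=0}^K|\xi_i|^2+\sum_{i=1}^KV_i(\xi_{i-1}-\xi_i)+U_\pm(\xi_K)\Big).
\]
Then $\pi_+$ and $\pi_-$ have a coupling $(\xi,\xi')$ with $(\E|\xi_0-\xi_0'|^2)^{1/2}\le2r\prod_{i=1}^K(4\lambda_i)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
\textbf{Step 1: the priors.} Let $C_0\ge1$ be a constant depending only on $\mu$, to be fixed in Step 3. If $\alpha>0$, put
\[
K=\big\lceil\sqrt{2\alpha L/\tau}\,\big\rceil,\qquad q_i=\lceil C_0Me^{i\tau/\alpha}\rceil\quad(1\le i\le K).
\]
If $\alpha=0$, put $K=1$ and $q_1=\lceil C_0MN\rceil$. Let $J_1,\dots,J_K$ be consecutive intervals of integers, starting at $2$, with $|J_i|=q_i$. In both cases $q_i\ge C_0M$ and
\begin{equation}\label{eq:sizes}
\prod_{i=1}^K\frac{C_0M}{q_i}\le e^{-L}=\frac{M^{2\alpha}}N,\qquad\omega_k^\alpha\lesssim M^\alpha e^{i\tau}\quad(k\in J_i).
\end{equation}
Draw $v_1,\dots,v_K$ independently, with $v_i$ uniform on the unit sphere of $\R^{J_i}$. Given these vectors and $\epsilon$, generate independent samples from \eqref{eq:chain} with $\delta=cM^{-\alpha}K^{-1/2}$. By Lemma~\ref{lem:model} and \eqref{eq:sizes},
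\[
|D^\alpha\theta|^2\lesssim\delta^2\Big(1+\sum_{i=1}^Ke^{-2i\tau}M^{2\alpha}e^{2i\tau}\Big)\lesssim c^2 .
\]
For a small constant $c\le1/16$, every hypothesis is therefore admissible. Moreover $\langle\A\varphi_1,\varphi_1\rangle=\Theta_{11}=\epsilon\vartheta$, where $\vartheta$ is deterministic and
\[
\vartheta\asymp M^{-\alpha}K^{-1/2}e^{-K\tau}\asymp(1+\alpha L)^{-1/4}\psi_{N,M}.
\]
The loss is at least $|\wh\Theta_{11}-\Theta_{11}|$. Let $\mathbb P_\epsilon$ be the law of the data averaged over $v_1,\dots,v_K$. Testing $\epsilon$ by the sign of $\wh\Theta_{11}$ shows that the risk is at least $\frac\vartheta2(1-\TV(\mathbb P_+,\mathbb P_-))$. It remains to prove $\TV(\mathbb P_+,\mathbb P_-)\le1/2$.

\smallskip\noindent\textbf{Step 2: the inputs alone do not reveal the sign.} The samples are exchangeable, so we may assume that the labeled ones form a revealed, uniformly random $N$-subset $\mathcal I$ of $\{1,\dots,M\}$, independent of everything else. From now on, $\xi_i\in\R^M$ collects the $i$th latent variable of all $M$ samples. Divide the inputs by $\sqrt{c_-}$. The input coordinates in $J_i$, the first input coordinate, and the first output coordinate become, respectively,
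\[
X_i=Z_i+\mu(\xi_{i-1}-\xi_i)v_i^\top\in\R^{M\times q_i},\qquad
X_{K+1}=Z_{K+1}+\epsilon\mu\xi_K,\qquad
Y=\delta(\xi_0)_{\mathcal I}+\sigma Z'.
\]
Here the $Z_i$ and $Z'$ are independent standard Gaussian arrays, and $\sigma=\sqrt{1-\delta^2g_0}\ge1/2$. All other coordinates of the data are independent of these and have a fixed law, so we drop them.

Replace the law of each $\xi_i$ by its conditional law on the ball $\mathbb B$ of radius $2\sqrt M$. By Gaussian concentration, this changes each $\mathbb P_\epsilon$ by at most $(K+1)e^{-M/2}$ in total variation. Steps 3 and 4 use the modified laws. Changing the signs of $\epsilon$, of all the $\xi_i$ and of all the $v_i$ leaves $X=(X_1,\dots,X_{K+1})$ fixed and preserves the law of $(\xi,v)$. Hence the law of $X$ does not depend on $\epsilon$.

\smallskip\noindent\textbf{Step 3: the posterior is a weakly coupled chain.} Integrate out $v_1,\dots,v_K$. By Bayes' formula, the law $\pi_\epsilon$ of $(\xi_0,\dots,\xi_K)$ given $X$ has the form in Lemma~\ref{lem:coupling}, with
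\[
V_i(\eta)=F_{q_i}(\mu X_i^\top\eta)-\frac{\mu^2}2|\eta|^2,\qquad
U_\epsilon(\eta)=\epsilon\mu\langle X_{K+1},\eta\rangle-\frac{\mu^2}2|\eta|^2 .
\]
Let $\mathcal G$ be the event that, for all $i\le K$, the $M$ singular values of $X_i$ lie within $(2+4\mu)\sqrt M$ of $\sqrt{q_i}$. Since $\|X_i-Z_i\|\le4\mu\sqrt M$, \eqref{eq:DS} gives $\mathbb P(\mathcal G^c)\le2Ke^{-M/2}$. On $\mathcal G$, for $|\eta|\le4\sqrt M$, Lemma~\ref{lem:sphere} and $q_i\ge M$ give
\[
\|\nabla^2V_i(\eta)\|\le\mu^2\Big\|\frac{X_iX_i^\top}{q_i}-I\Big\|+\frac{3\mu^4\|X_i\|^4|\eta|^2}{q_i^3}\le C_3\sqrt{\frac M{q_i}}=:\lambda_i,
\]
where $C_3\ge1$ depends only on $\mu$. Fix $C_0=16C_3^2$, so that $4\lambda_i=\sqrt{C_0M/q_i}\le1$. For each $X\in\mathcal G$, Lemma~\ref{lem:coupling} and \eqref{eq:sizes} provide a coupling of $\pi_+$ and $\pi_-$ with
\begin{equation}\label{eq:coupled}
\E|\xi_0-\xi_0'|^2\le16M\cdot M^{2\alpha}/N .
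\end{equation}

\smallskip\noindent\textbf{Step 4: the outputs.} Two Gaussian laws with covariance $\sigma^2I$ are at total variation distance at most $1/(2\sigma)\le1$ times the distance between their means. Fix $X\in\mathcal G$. The set $\mathcal I$ is independent of the coupling and contains each index with probability $N/M$. By convexity of total variation and \eqref{eq:coupled}, the two conditional laws of $(\mathcal I,Y)$ are at distance at most
\[
\delta\,\E|(\xi_0-\xi_0')_{\mathcal I}|\le\delta\Big(\frac NM\,\E|\xi_0-\xi_0'|^2\Big)^{1/2}\le4\delta M^\alpha\le\frac14 .
\]
Integrate over the common law of $X$, and add the errors from $\mathcal G^c$ and from the conditioning in Step 2. This gives
\[
\TV(\mathbb P_+,\mathbb P_-)\le\tfrac14+(4K+2)e^{-M/2}\le\tfrac12,
\]
because $K\lesssim\sqrt{\log N}$ and $M\ge N$ is large.
\end{proof}

\section{Input resolution}\label{sec:resolution}

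A chain with a single hidden direction extends the least-squares example of \cite[Section 5.2.1]{CS} to all estimators of limited resolution.

\begin{proposition}[Resolution barrier]\label{prop:resolution}
Let $\alpha\ge0$ and $p\ge1$. Suppose that an estimator sees each input only through the values $\langle\eta_k,x\rangle$, $1\le k\le p$, for fixed vectors $\eta_k\in\ell^2$. Then its worst-case expected loss over $\mathcal O(s,s',R)$ and $\mathfrak C$ is $\gtrsim p^{-\alpha}$, for all $N$ and $M$.
\end{proposition}

\begin{proof}
Choose a unit vector $v_1\in\operatorname{span}\{e_2,\dots,e_{p+2}\}$ orthogonal to every $\eta_k$. Apply Lemma~\ref{lem:model} with $K=1$ and $\delta=cp^{-\alpha}$. For small $c$, both values of $\epsilon$ give admissible hypotheses, and their values of $\Theta_{11}$ differ by $\asymp p^{-\alpha}$. The observed input values are $\sqrt{c_-}\,\langle\eta_k,\zeta+\epsilon\mu\xi_1e_1\rangle$. They are independent of $y$, and neither their joint law nor the law of $y$ depends on $\epsilon$. The estimator therefore has the same law under both hypotheses.
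\end{proof}

Suppose that $M=N$ and $0<\alpha<\gamma$. By Proposition~\ref{prop:resolution}, an estimator of this kind can be minimax up to logarithms only if
\[
p\gtrsim_{\log}\psi_{N,N}^{-1/\alpha}=N\exp\Big(\sqrt{2\tau(1-2\alpha)\alpha^{-1}\log N}\Big).
\]
Our estimator reads at most $p_{K_0+m_*}\lesssim\psi_{N,N}^{-1/\alpha}$ coefficients of each input, so its resolution is optimal up to logarithms.

The nested-support estimator of \cite{CS} inverts the Gram matrix of all the input coefficients that it reads, which forces $p\le N$. However its nested supports are chosen, its worst-case error is therefore $\gtrsim N^{-\alpha}$. In the present regime, which lies outside the hypotheses of \cite{CS}, this exceeds the minimax risk by more than any power of $\log N$.

\appendix
\section{Auxiliary materials}\label{app}

\subsection{Bias and variance of the iterates}\label{app:iteration}

Put $S=((1+\rho^2)I-\Sigma/h)/(2\rho)$ and $P_0=P_{-1}=0$. Since $h(1\pm\rho)^2=c_\pm$, the symmetric operator $S$ satisfies $\|S\|\le1$. The iteration \eqref{eq:iteration} can be written as
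\begin{equation}\label{eq:rewritten}
\wh\Theta_i=P_i\Big[2\rho S\wh\Theta_{i-1}-\rho^2\wh\Theta_{i-2}+h^{-1}\wh G+h^{-1}(\Sigma-\wh\Sigma_i)\wh\Theta_{i-1}\Big].
\end{equation}
The projections need not commute with $S$, so we use an energy identity in place of the usual spectral analysis.

\begin{proof}[Proof of Lemma \ref{lem:iterates}]
\textbf{Step 1: stability.} Suppose that vectors $v_i$ satisfy $v_{-1}=v_0=0$ and $v_i=P_i(2\rho Sv_{i-1}-\rho^2v_{i-2}+F_i)$. We claim that
\begin{equation}\label{eq:duhamel}
v_K=\sum_{i=1}^K\Phi_{K,i}P_iF_i,\qquad\|\Phi_{K,i}\|\le(K-i+1)\rho^{K-i},
\end{equation}
where the operators $\Phi_{K,i}$ depend only on $\rho$, $S$ and the projections.

By linearity we may assume that only one forcing term $F_i$ is nonzero. Put $\eta_k=\rho^{i-k}v_k$. Then $\eta_{i-1}=0$, $\eta_i=P_iF_i$, and $\eta_{k+1}=P_{k+1}(2S\eta_k-\eta_{k-1})$ for $k\ge i$. The energy $\mathsf E_k=|\eta_k|^2+|\eta_{k-1}|^2-2\langle\eta_k,S\eta_{k-1}\rangle$ satisfies
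\[
\mathsf E_{k+1}-\mathsf E_k=\langle\eta_{k+1}-\eta_{k-1},\ \eta_{k+1}+\eta_{k-1}-2S\eta_k\rangle=0 .
\]
Indeed, the first vector is in the range of $P_{k+1}$ because the ranges increase, and the second is in its kernel. Thus $(|\eta_k|-|\eta_{k-1}|)^2\le\mathsf E_k=|\eta_i|^2$. This gives $|\eta_K|\le(K-i+1)|\eta_i|$ and proves \eqref{eq:duhamel}.

\smallskip\noindent\textbf{Step 2: bias.} Batch $i$ is independent of $\wh\Theta_{i-1}$, so the last term of \eqref{eq:rewritten} has mean zero. Also $\Theta=2\rho S\Theta-\rho^2\Theta+h^{-1}\Sigma\Theta$. Hence $\E\wh\Theta_i-P_i\Theta$ solves the recursion of Step 1 with
\[
F_i=-2\rho S(I-P_{i-1})\Theta+\rho^2(I-P_{i-2})\Theta .
\]
The constraint $\|D^\alpha\Theta\|\le R$ gives $\|(I-P_i)\Theta\|\lesssim\rho^i$ for all $i\ge-1$, so $\|F_i\|\lesssim\rho^i$. By \eqref{eq:duhamel}, $\|\E\wh\Theta_K-\Theta\|\lesssim K^2\rho^K$. For $K=K_0+m$ we have $K\lesssim\log N$ and $\rho^K\asymp n^{-\alpha}e^{-\tau m}$. This proves the first bound.

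\smallskip\noindent\textbf{Step 3: variance.} Fix $l$, and let $\wh\theta_i$, $\theta$ and $\wh g$ be the $l$th columns of $\wh\Theta_i$, $\Theta$ and $\wh G$. By \eqref{eq:rewritten} and \eqref{eq:duhamel},
\[
\wh\theta_K=H_K\Sigma\theta+H_K(\wh g-\Sigma\theta)+\sum_{i=1}^K\Phi_{K,i}\Xi_i,
\]
where
\[
H_K=h^{-1}\sum_{i=1}^K\Phi_{K,i}P_i,\qquad\Xi_i=h^{-1}P_i(\Sigma-\wh\Sigma_i)\wh\theta_{i-1}.
\]
The operator $H_K$ has norm $\lesssim1$ and rank at most $p_K$. Each $\Xi_i$ has mean zero given $\wh g$ and the earlier batches, so the random terms are uncorrelated.

Centered jointly Gaussian scalars $U,V$ satisfy $\Var(UV)\le2\Var(U)\Var(V)$. Consequently
\[
\Cov(\wh g)\preceq\frac{C\sigma_l^2}NI,\qquad\Cov(\Xi_i)\preceq\frac Cn\,\E|\wh\theta_{i-1}|^2\,P_i .
\]
Let $Q_K=\max_{0\le i\le K}\E|\wh\theta_i|^2$. We have $\sum_i\|\Phi_{K,i}\|^2\lesssim1$. Taking first operator norms and then traces gives
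\begin{equation}\label{eq:varrec}
\|\Cov(\wh\theta_K)\|\lesssim\frac{\sigma_l^2}N+\frac{Q_K}n,\qquad
Q_K\le C\sigma_l^2\Big(1+\frac{p_K}N\Big)+C\sum_{i=1}^K\frac{p_i}nQ_{i-1}.
\end{equation}
The discrete Gronwall inequality yields
\[
Q_K\le C\sigma_l^2\Big(1+\frac{p_K}N\Big)\prod_{i=1}^K\Big(1+\frac{Cp_i}n\Big).
\]
Now take $K=K_0+m$ and use $p_i/n\le2e^{(i-K_0)\tau/\alpha}$. The product over $i\le K_0$ is bounded by a constant. The product of the last $m$ factors is at most $\exp(\tau m(m+1)/(2\alpha)+C'm)$. Finally,
\[
\frac1n\Big(1+\frac{p_K}N\Big)=\frac1N\Big(\frac Nn+\frac{p_K}n\Big)\lesssim\frac{\log N}N\,e^{m\tau/\alpha}.
\]
Substituting these estimates in \eqref{eq:varrec} proves the second bound.
\end{proof}

\subsection{Spherical averages}\label{app:sphere}

\begin{proof}[Proof of Lemma \ref{lem:sphere}]
Let $\mathsf j_1,\mathsf j_2,\dots$ be the positive zeros of the Bessel function $J_{q/2-1}$. Poisson's integral and the product formula for Bessel functions \cite[\S3.71 and \S15.41]{Wat} give
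\[
\E e^{\langle\eta,v\rangle}=\prod_{k\ge1}\big(1+|\eta|^2/\mathsf j_k^2\big).
\]
Thus $F_q(\eta)=\phi(|\eta|^2)$ with $\phi(r)=\sum_k\log(1+r/\mathsf j_k^2)$, and $|\phi''|$ is decreasing on $[0,\infty)$. One coordinate of $v$ has second moment $1/q$ and fourth moment $3/(q(q+2))$. Expanding at the origin therefore gives
\[
\phi'(0)=\frac1{2q},\qquad\phi''(0)=-\frac1{2q^2(q+2)} .
\]
Since $\nabla^2F_q(\eta)=2\phi'(|\eta|^2)I+4\phi''(|\eta|^2)\eta\eta^\top$, its distance from $I/q$ is at most $6|\eta|^2|\phi''(0)|\le3|\eta|^2/q^3$.
\end{proof}

\subsection{Loss of memory along a chain}\label{app:coupling}

Let $\pi\propto e^{-U}$ and $\pi'\propto e^{-U'}$ be probability densities on a Euclidean ball, with $U,U'$ smooth and $\nabla^2U\succeq\kappa I$ for some $\kappa>0$. The transport and logarithmic Sobolev inequalities for strongly log-concave measures \cite{BL} state that
\begin{equation}\label{eq:T2}
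W_2^2(\pi',\pi)\le\frac2\kappa\,\mathrm{KL}(\pi'\|\pi)\le\frac1{\kappa^2}\int|\nabla U-\nabla U'|^2\,d\pi',
\end{equation}
where $W_2$ is the quadratic Wasserstein distance.

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
Choose a coupling $(\xi,\xi')$ of $\pi_+$ and $\pi_-$ that minimizes $\sum_{i=0}^K\mathsf d_i^2$, where $\mathsf d_i^2=\E|\xi_i-\xi_i'|^2$. Such a coupling exists by compactness.

Fix $0\le i<K$. The conditional law of the $i$th component given the others is described by the same kernel under $\pi_+$ and $\pi_-$. Its potential on $\mathbb B$ is
\[
\eta\mapsto\tfrac12|\eta|^2-V_i(\xi_{i-1}-\eta)-V_{i+1}(\eta-\xi_{i+1}).
\]
For $i=0$, all terms involving $V_0$ or $\lambda_0$ are omitted, here and below. The Hessian of this potential is at least $I/2$. Replacing the neighbors $\xi_{i\pm1}$ by $\xi'_{i\pm1}$ changes its gradient by at most
\[
\lambda_i|\xi_{i-1}-\xi'_{i-1}|+\lambda_{i+1}|\xi_{i+1}-\xi'_{i+1}|.
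\]
By \eqref{eq:T2}, the $W_2$ distance between the two conditional laws is at most twice this quantity.

Resample the pair $(\xi_i,\xi_i')$ from an optimal coupling of those two laws, chosen measurably \cite[Corollary 5.22]{Vil}. The result is again a coupling of $\pi_+$ and $\pi_-$, and every $\mathsf d_k$ with $k\ne i$ is unchanged. Minimality and Minkowski's inequality therefore give
\[
\mathsf d_i\le2\lambda_i\mathsf d_{i-1}+2\lambda_{i+1}\mathsf d_{i+1}\qquad(0\le i<K).
\]
We deduce by induction that $\mathsf d_i\le4\lambda_{i+1}\mathsf d_{i+1}$. This is immediate for $i=0$. If it holds for $i-1$, then $2\lambda_i\mathsf d_{i-1}\le8\lambda_i^2\mathsf d_i\le\mathsf d_i/2$, so it holds for $i$. Since $\mathsf d_K\le2r$, the lemma follows.
\end{proof}

\end{document}
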